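\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\begin{center}
\textbf{\LARGE Efficiency and Minimal Smoothness in\\[4pt] Partially Linear Spatial Probit Models}\\[8pt]
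Claude. Autonomous unpublished manuscript\\
\rule{\linewidth}{.9pt}
\end{center}
\noindent\textbf{\Large Abstract}\medskip\\
A probit model with index $X^T\beta+g(Z)$ and spatially autoregressive disturbances is studied, where $g$ is an unknown $\alpha$-H\"older function of $d$ variables. The semiparametric information bound of the full $n$-dimensional likelihood is derived for $\beta$ and the autoregressive parameter $\lambda$. An estimator is constructed that attains this bound, with consistent standard errors, as soon as $\alpha>d/4$. The value $\lambda=0$ is allowed, and there the threshold is exact: for $\alpha\le d/4$ no estimator is uniformly asymptotically normal at rate $\sqrt n$. Away from $\lambda=0$, spatial dependence removes the threshold. For independent covariates and under a rank condition on the error covariance, a second estimator is asymptotically normal at rate $\sqrt n$ for every $\alpha>0$ and every $d$.\medskip\\
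\textit{keyword:} Binary choice model, bias correction, semiparametric efficiency, spatial econometrics.
\begin{center}\rule{\linewidth}{.9pt}\end{center}

\section*{Introduction}
Land use, technology adoption and disease occurrence are binary outcomes recorded on a map, and neighbouring units tend to share unobserved determinants. The spatial probit model describes this by thresholding a latent regression with spatially autoregressive errors. Its likelihood is an $n$-dimensional Gaussian orthant probability, so asymptotic theory has concentrated on simpler criteria. Pinkse and Slade \cite{PS} apply the generalized method of moments (GMM) to marginal residuals. Heagerty and Lele \cite{HL}, Wang et al.\ \cite{WIW} and Bill\'e and Leorato \cite{BL} use likelihoods of pairs. These methods assume a parametric index and give up part of the information in the sample.

For independent data, partially linear indices are treated by Severini and Staniswalis \cite{SS}. The closest work to ours is that of Ahmed and Dabo \cite{AD}, who introduce the partially linear spatial probit model. Their main result (Theorem 2.2) states that a profile GMM estimator of $\theta=(\beta,\lambda)$ is asymptotically normal with a sandwich covariance. It assumes that $g$ is twice differentiable, that $X$ and $Z$ are independent, and that certain functions of the data are weakly correlated. It excludes $\lambda=0$, and it leaves efficiency and consistent variance estimation open.

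With independent data, the ratio $\alpha/d=1/4$ is the familiar limit of $\sqrt n$ estimation in related problems; see Robins et al.\ \cite{RLTV}, Shen et al.\ \cite{SGWH} and Aronow and Lopatto \cite{AL}. Bias corrections for slowly estimated nuisance parameters are developed in \cite{RLTV,NR,KL,BJW,ZLZ}. We know of no efficiency bound and no smoothness threshold for a semiparametric spatial choice model.

We improve the theorem of \cite{AD} in three ways.
\begin{itemize}
\item We attain the information bound of the \emph{full} likelihood and estimate it consistently. The conditions bear directly on the weight matrix, $\lambda=0$ is allowed, $Z$ may depend on $X$, and $\alpha>d/4$ suffices.
\item We show that $\alpha>d/4$ is necessary at $\lambda=0$, the boundary case included.
\item We show that spatial dependence breaks this barrier. The rough part of $g$ acts like extra noise, which confounds the scale of $\beta$ when the errors are independent. When they are correlated, the two kinds of noise can be told apart, and any $\alpha>0$ is enough for $\sqrt n$ asymptotic normality.
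\end{itemize}

Several tools are borrowed. The Taylor correction with independent folds is that of Koltchinskii and Li \cite{KL}, and the small bias of cross-fitted projection estimators is exploited in \cite{NR}. Our folds are dependent, and become independent only after conditioning on the disturbances. The second estimator treats moments of a small error as nuisance parameters, as is done for measurement error in \cite{Ch,EZ}. The lower bound adapts the two-stage argument of \cite{SGWH}. The analysis of the likelihood uses the covariance representation of Helffer and Sj\"ostrand \cite{HS} and the matrix decay estimates of Jaffard \cite{J} and Sun \cite{Sun}.

Section \ref{s1} presents the model and the two estimators. Section \ref{s2} contains the assumptions and results, and Section \ref{s3} comments on computation. The proofs are in the Appendix.

\section{Model}\label{s1}
At sites $s_1,\dots,s_n\in\R^N$ with $|s_i-s_j|\ge1$ for $i\neq j$, we observe $X_i\in\R^p$, $Z_i\in[0,1]^d$ and
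\begin{equation}
Y_i=\mathbb I\{X_i^T\beta_0+g_0(Z_i)+U_i\ge0\},\qquad U=(I-\lambda_0W)^{-1}\varepsilon ,
\end{equation}
where $W$ is known and $\varepsilon\sim\mathcal N(0,I)$ is independent of the covariates. We condition on the $X_i$. Every object, including the true parameter $\eta_0=(\theta_0,g_0)$, may depend on $n$. The letters $c$ and $C$ denote positive constants that do not.

The parameter $\theta=(\beta,\lambda)$ lies in a fixed compact convex set $\Theta=\Theta_\beta\times\Theta_\lambda$, and $g$ lies in $\mathcal G=\{g:\|g\|_{\cC^\alpha}\le C_0\}$. Here $\cC^\alpha$ consists of the functions on $[0,1]^d$ with bounded derivatives up to order $\lceil\alpha\rceil-1$, the highest being H\"older with exponent $\alpha-\lceil\alpha\rceil+1$.

Let $V(\lambda)=\{(I-\lambda W)^T(I-\lambda W)\}^{-1}$, and let $R(\lambda)$ be its correlation matrix. Their derivatives in $\lambda$ are $\dot V$ and $\dot R$. For $U\sim\mathcal N(0,V(\lambda))$ put
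\[
\pi_i(t)=\PP(X_i^T\beta+t+U_i\ge0),\qquad \pi_{ij}(t,t')=\PP(X_i^T\beta+t+U_i\ge0,\ X_j^T\beta+t'+U_j\ge0),
\]
with the dependence on $\theta$ left implicit. Let $\cL(y,\mu,V)$ be the log-probability that a $\mathcal N(\mu,V)$ vector has sign pattern $y\in\{0,1\}^n$. The full log-likelihood is
\[
\ell(\eta)=\cL(Y,\mu,V(\lambda)),\qquad\mu_i=X_i^T\beta+g(Z_i).
\]

Directions are elements $\ba=(u,h)$ of $\HH=\R^{p+1}\times L^2([0,1]^d)$, with $u=(u_\beta,u_\lambda)$, $\|\ba\|^2=|u|^2+\|h\|_2^2$ and $\|\ba\|_\infty=|u|+\sup|h|$. We write $D^r\ell(\eta)[\cdot]$ for derivatives and omit $\eta$ when $\eta=\eta_0$. The information form and the \emph{efficient information} $\cI_n^*$ are
\[
\cI(\ba,\ba')=n^{-1}\E\{D\ell[\ba]\,D\ell[\ba']\},\qquad u^T\cI_n^*u=\min_{h}\cI\big((u,h),(u,h)\big).
\]
The minimiser $\ba^*(u)=(u,h_u^*)$ is linear in $u$. The \emph{efficient score} $\Delta_n$ is defined by $u^T\Delta_n=n^{-1/2}D\ell[\ba^*(u)]$.

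\subsection{Estimation Procedure}
The constants $\tau_0>N$ and $\kappa\le\alpha$ are those of Assumptions A1 and A3 below. Fix $\tau\in(N,\tau_0)$ and put
\[
m_{ij}=(1+|s_i-s_j|)^{-\tau},\qquad L=\lceil\log n\rceil .
\]
Both estimators start from a minimiser $\tilde\eta=(\tilde\theta,\tilde g)$ over $\Theta\times\mathcal G$ of
\[
\mathcal Q_n(\eta)=\frac1n\sum_i\{Y_i-\pi_i(g(Z_i))\}^2+\frac1n\sum_{i\ne j}m_{ij}\{Y_iY_j-\pi_{ij}(g(Z_i),g(Z_j))\}^2 .
\]
They are set equal to $\tilde\theta$ if one of the operations below is undefined, an event of vanishing probability.

\subsubsection*{The efficient estimator}
\emph{Blocks.} Cut $\R^N$ by a grid of cubes of side $L$, shifted so that at most $2Nn/\sqrt L$ sites lie within $\sqrt L$ of a face. Averaging over shifts shows that this is possible. The sites in one cube form a block $B$, with marginal log-likelihood $\ell_B$. Put $\ell^\circ=\sum_B\ell_B$.

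Let $\HH_L$ be the set of $(u,h)$ with $h$ a polynomial of degree at most $L$ in each variable. For given $u$, let $\hat\ba(u)$ minimise $-n^{-1}D^2\ell^\circ(\tilde\eta)[\ba,\ba]$ over $\ba=(u,h)\in\HH_L$, and write the minimum as $u^T\hat\cI^*u$.

\emph{Folds and cells.} Choose $\delta\in(0,1)$ and an integer $J$ with
\begin{equation}\label{tune}
(1-\delta)(\alpha+\kappa)>d/2,\qquad (J+1)\delta>1 .
\end{equation}
Assign the blocks independently and uniformly to $T=J+2$ folds $\cS_0,\dots,\cS_{J+1}$. Cut $[0,1]^d$ into $k\asymp n^{1-\delta}$ cubic cells $Q$ of side $b_n=k^{-1/d}$. Let $\bp(z)$ be the vector of monomials of total degree less than $\alpha$, in the coordinates that map the cell of $z$ onto $[0,1]^d$. Define
\[
\hat\zeta^l_Q(\theta,\gamma)=\frac{Tk}{n}\sum_{i\in\cS_l}\mathbb I(Z_i\in Q)\,\bp(Z_i)\{Y_i-\pi_i(\bp(Z_i)^T\gamma)\}.
\]
For $t\in\R^J$ near $0$, let $\hat g_{\theta,t}=\bp^T\gamma$ on $Q$, where $\gamma$ is the root of $\hat\zeta_Q^0+\sum_{l=1}^Jt_l(\hat\zeta_Q^l-\hat\zeta_Q^0)$ obtained by continuation from the unique root at $t=0$.

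\emph{Corrected score.} Let $\hat\Psi(\theta)[\ba]$ be the average, over the $T$ cyclic relabellings of the folds, of
\begin{equation}\label{psi}
\sum_{s=0}^J\frac1{s!}\,\frac{\partial^s}{\partial t_1\cdots\partial t_s}\bigg|_{t=0}\ \frac Tn\sum_{B\subset\cS_{J+1}}D\ell_B(\theta,\hat g_{\theta,t})[\ba].
\end{equation}
Define $S(\theta)$ by $u^TS(\theta)=\hat\Psi(\theta)[\hat\ba(u)]$. The estimator $\hat\theta$ is the result of $L$ iterations of $\theta\mapsto\theta+(\hat\cI^*)^{-1}S(\theta)$ started at $\tilde\theta$.

\subsubsection*{An estimator for arbitrarily rough $g$}
Let $r$ range from $1$ to $J'=\lceil6d/(\alpha\wedge1)\rceil$. Let $w_r(t)\in\R^n$ be the basis dual to the vectors $(\partial_t^r\pi_i(t))_{i\le n}$ in their span, so that $n^{-1}\sum_iw_{ri}\,\partial_t^{r'}\pi_i=\mathbb I(r=r')$. Put $\chi_r(t)=n^{-1}\sum_iw_{ri}(t)\partial_\theta\pi_i(t)$ and
\[
\bd_i(t)=\partial_\theta\pi_i-\sum_r\chi_r(t)\partial_t^r\pi_i,\qquad
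\bd_{ij}(t,t')=\partial_\theta\pi_{ij}-\sum_r\{\chi_r(t)\partial_t^r+\chi_r(t')\partial_{t'}^r\}\pi_{ij}.
\]
Given a trial function $g$, write $t_i=g(Z_i)$. For smooth $\varphi(t,x)$, we estimate $\E\varphi(g(Z),g_0(Z))$ by
\[
\hat G\varphi=\frac1n\sum_i\Big[\varphi(t_i,t_i)+\{Y_i-\pi_i(t_i)\}\sum_rw_{ri}(t_i)\,\partial_x^r\varphi(t_i,t_i)\Big].
\]
With $\varphi_1(t,x)=n^{-1}\sum_i\bd_i(t)\pi_i(x)$ and $\varphi_2(t,x;t',x')=n^{-1}\sum_{i\ne j}m_{ij}\bd_{ij}(t,t')\pi_{ij}(x,x')$, define
\[
M(\theta,g)=\frac1n\sum_i\bd_i(t_i)Y_i+\frac1n\sum_{i\ne j}m_{ij}\bd_{ij}(t_i,t_j)Y_iY_j-\hat G\varphi_1-(\hat G\otimes\hat G)\varphi_2 .
\]
The trial function uses only the first $n_0=\lceil n^{1/3}\rceil$ sites. Let $\hat P$ be the histogram regression of $Y$ on $Z$ at these sites, with a number of equal cubic bins of order $n_0^{1/4}$. Put $\bar\pi_\theta=n_0^{-1}\sum_{i\le n_0}\pi_i$ and $\check S(\theta)=M(\theta,\bar\pi_\theta^{-1}\circ\hat P)$. The estimator $\check\theta$ is the result of $L$ iterations of $\theta\mapsto\theta-\{\partial_\theta\check S(\tilde\theta)\}^{-1}\check S(\theta)$ started at $\tilde\theta$.

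\section{Large sample properties}\label{s2}
For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.\medskip

\noindent\textbf{Assumption A1. (Spatial weights).} For some $\tau_0>N$, $|W_{ij}|\le C(1+|s_i-s_j|)^{-\tau_0}$. Moreover $\|(I-\lambda W)^{-1}\|\le C$ on $\Theta_\lambda$.\medskip

\noindent\textbf{Assumption A2. (Identification).} $\|R(\lambda)-R(\lambda_0)\|_F^2\ge cn(\lambda-\lambda_0)^2$ on $\Theta_\lambda$.\medskip

\noindent\textbf{Assumption A3. (Covariates).} $|X_i|\le C$, and the empirical covariance matrix of the $X_i$ is at least $cI$. The $Z_i$ are independent with densities $fq_i$, where $c\le f\le C$, $q_i\ge c$ and $\|q_i\|_{\cC^\kappa}\le C$ for some $\kappa\in(0,\alpha]$.\medskip

\noindent\textbf{Assumption A4.} $\theta_0$ is at distance at least $c$ from the boundary of $\Theta$, and $\|g_0\|_{\cC^\alpha}\le C_0-c$.\medskip

\noindent The last assumption is used only for $\check\theta$.\medskip

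\noindent\textbf{Assumption A5.} The $X_i$ are drawn independently from a fixed density with bounded support, $q_i\equiv1$ and $|\beta_0|\ge c$. For all $x\in\R^3$,
\begin{equation}\label{rank}
\|x_1I+x_2V(\lambda_0)+x_3\dot V(\lambda_0)\|_F^2\ge cn|x|^2 .
\end{equation}

\begin{remark}\rm
A1 asks only for summable decay, and $|\lambda_0|$ need not be small. For row-normalised weights, Proposition \ref{prop} verifies the inverse bound in A1, and it verifies A2 when $\lambda_0\ge0$ or $W$ has real eigenvalues. In A3 the $X_i$ may have any spatial pattern and $f$ need not be continuous. The factor $q_i$ carries the dependence of $Z_i$ on $X$ and on location; for identically distributed $Z_i$ one takes $\kappa=\alpha$.

Condition \eqref{rank} fails at $\lambda_0=0$. For symmetric $W$, the eigenvalues of the matrix in \eqref{rank} are $\{x_1(1-\lambda_0w)^3+x_2(1-\lambda_0w)+2x_3w\}/(1-\lambda_0w)^3$, with $w$ an eigenvalue of $W$. So \eqref{rank} holds for every fixed $\lambda_0\ne0$ if the spectral distribution of $W$ has a limit with at least four support points. Nearest-neighbour weights on a torus are an example.
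\end{remark}

\begin{remark}\rm
Our assumptions and those of \cite{AD} are not nested, since weakly dependent $Z_i$ are allowed there. We do not use their results, for two reasons. First, their proof bounds remainders by $o_p(1)$ where $o_p(n^{-1/2})$ is needed. Second, they assume that the conditional expected marginal log-likelihood $H(t)$, at the value $t$ of $g$, is the same at every site. As $H(t)+H(-t)\sim-t^2/(2V_{ii}(\lambda))$ when $t\to\infty$, this forces equal variances. A change of $\lambda$ can then be offset by rescaling $(\beta,g)$, and marginal moments do not identify $\theta$. We identify $\lambda$ from correlations instead.
\end{remark}

The first two theorems establish efficiency. Since $\eta_0$ may vary with $n$, Theorem \ref{t1} holds uniformly over the parameters satisfying its assumptions with given constants.

\begin{theorem}\label{t1}
Assume A1--A4 and $\alpha+\kappa>d/2$; when $\kappa=\alpha$ this reads $\alpha>d/4$. Then $cI\preceq\cI_n^*\preceq CI$, $\hat\cI^*-\cI_n^*=o_p(1)$, and
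\[
\sqrt n(\hat\theta-\theta_0)=(\cI_n^*)^{-1}\Delta_n+o_p(1),\qquad \sqrt n\,(\hat\cI^*)^{1/2}(\hat\theta-\theta_0)\to\mathcal N(0,I).
\]
\end{theorem}

\begin{theorem}\label{t2}
Assume A1--A4, and pass to a subsequence along which $\cI_n^*\to\cI^*$. Let $w\ge0$ be bounded, continuous and symmetric, with convex sublevel sets. Every sequence of estimators $T_n$ satisfies
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\ \sup_{\eta\in\Theta\times\mathcal G,\ \|\eta-\eta_0\|_\infty\le K/\sqrt n}\E_\eta\,w(\sqrt n(T_n-\theta))\ \ge\ \int w\,d\mathcal N(0,(\cI^*)^{-1}).
\]
If $\alpha+\kappa>d/2$, equality holds for $T_n=\hat\theta$.
\end{theorem}

The next theorem shows that $d/4$ cannot be lowered in Theorem \ref{t1}, even if $\lambda$ and the law of the covariates are known.

\begin{theorem}\label{t3}
Assume A3, A4, $\alpha\le d/4$, $\lambda_0=0$ and $|\beta_{01}|\ge c$. For a fixed small $r>0$, let $\mathcal U$ be the set of $\eta=(\beta,0,g)$ with $|\beta-\beta_0|+\|g-g_0\|_{\cC^\alpha}\le r$. For any estimators $T_n$ of the first coordinate $\beta_1$:
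\begin{itemize}
\item[(i)] $\liminf_n\sup_{\eta\in\mathcal U}\PP_\eta\big(|T_n-\beta_1|\ge cn^{-4\alpha/(4\alpha+d)}\big)\ge1/4$;
\item[(ii)] there are no $\sigma_n(\eta)\in(0,C]$ such that $\sqrt n(T_n-\beta_1)/\sigma_n(\eta)\to\mathcal N(0,1)$ uniformly over $\mathcal U$.
\end{itemize}
\end{theorem}

With correlated errors the obstruction disappears.

\begin{theorem}\label{t4}
Assume A1--A5, with any $\alpha>0$ and any $d\geq1$. There are matrices $\Omega_n$, depending on $X$, such that $cI\preceq\Omega_n\preceq CI$ and
\[
\sqrt n\,\Omega_n^{-1/2}(\check\theta-\theta_0)\to\mathcal N(0,I).
\]
\end{theorem}

For example, take $\alpha=2$ as in \cite{AD}, and identically distributed $Z_i$. Efficient estimation is possible for $d\le7$. For $d\ge8$, uniform $\sqrt n$ normality is impossible at $\lambda_0=0$, yet $\sqrt n$ normality holds in every dimension under A5. We also obtain a rate for $g$, where \cite{AD} states only consistency.

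\begin{corollary}\label{cor}
Let $\bar\theta$ be the estimator of Theorem \ref{t1} or \ref{t4}, under the corresponding assumptions. Compute $\hat g_{\bar\theta,0}$ with $k\asymp n^{d/(2\alpha+d)}$ cells. Then $\|\hat g_{\bar\theta,0}-g_0\|_\infty=O_p(n^{-\alpha/(2\alpha+d)+\epsilon})$ for every $\epsilon>0$.
\end{corollary}
\textbf{Proof of Corollary \ref{cor}.} By Lemma \ref{cell}, the error is $O_p(b_n^\alpha+n^\epsilon\sqrt{k/n}+|\bar\theta-\theta_0|)$. $\square$

\section{Computation of the estimates}\label{s3}
Neither estimator evaluates the full likelihood. The first uses orthant probabilities of dimension $O((\log n)^N)$, and the second only univariate and bivariate ones. At $t=0$ each cell equation is the first-order condition of a concave problem of fixed dimension, and the derivatives in \eqref{psi} follow by implicit differentiation. The criterion $\mathcal Q_n$ is not convex. It can be replaced by any pilot in $\Theta\times\mathcal G$ that converges at a polynomial rate in supremum norm, since the proofs use nothing else about $\tilde\eta$.

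\section*{Discussion}
In this model the information bound of the full likelihood can be reached down to the smoothness $d/4$. Below it, whether $\sqrt n$ inference is possible depends on the spatial correlation. Several questions remain. We have not determined the smallest asymptotic variance in the setting of Theorem \ref{t4} when $\alpha\le d/4$, nor estimated $\Omega_n$. We do not claim that $\alpha+\kappa>d/2$ is necessary when $\kappa<\alpha$. Independence of the $Z_i$ given $X$ is used in an essential way. The results are asymptotic, and no simulations are reported.

\section{Appendix}
Put $\|A\|_m=\max_{i,j}|A_{ij}|/m_{ij}$ and $m_{ijl}=\sum_am_{ia}m_{ja}m_{la}$. The sites are separated and $\tau>N$, so $\sum_jm_{ij}\le C$. The triangle inequality gives
\begin{equation}\label{tri}
m_{ia}m_{aj}\le2^\tau m_{ij}(m_{ia}+m_{aj}).
\end{equation}
We use the following consequences without comment:
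\[
\sum_am_{ia}m_{aj}\le Cm_{ij},\quad\sum_am_{ija}m_{al}\le Cm_{ijl},\quad\sum_lm_{ijl}\le Cm_{ij},\quad m_{ij}m_{jl}\le m_{ijl},\quad\|A\|\le C\|A\|_m .
\]

\begin{proposition}\label{prop}
Let $W$ have nonnegative entries, zero diagonal, unit row sums and the decay in A1, and let $\Theta_\lambda\subset(-1,1)$. Then A1 holds. A2 holds if $\lambda_0\ge0$, and for every $\lambda_0$ if the eigenvalues of $W$ are real.
\end{proposition}

Its proof uses the following time-dependent form of Jaffard's theorem \cite{J}, obtained by a doubling argument as in \cite{Sun}. It is valid for any exponent $\tau>N$.

\begin{lemma}\label{decay}
Let $A_t$ be continuous with $\|A_t\|_m\le C$, and let $\partial_t\Pi_{t,s}=-A_t\Pi_{t,s}$, $\Pi_{s,s}=I$. If the entries of $\Pi_{t,s}$ are bounded by $e^{-c(t-s)}$ for all $t\geq s$, then $\|\Pi_{t,s}\|_m\le C'e^{-c(t-s)/2}$. In particular, a symmetric $A\succeq cI$ with $\|A\|_m\le C$ has $\|A^{-1}\|_m\le C'$.
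\end{lemma}
\subsection*{Proof of Lemma \ref{decay}}
Suppose a matrix has entries bounded by $1$ and $\|\cdot\|_m\le x$, with $x\ge1$. Splitting at distance $x^{1/\tau}$ shows that its absolute row and column sums are at most $Cx^{N/\tau}$. By \eqref{tri}, a product of two such matrices has $\|\cdot\|_m\le Cx^{1+N/\tau}$. Let
\[
x_j=1\vee\sup\{\|e^{c(t-s)}\Pi_{t,s}\|_m:0\le t-s\le2^j\}.
\]
Gronwall's inequality gives $x_0\le C$, and halving the time interval gives $x_{j+1}\le Cx_j^{1+N/\tau}$. Thus $\log x_j\le C(1+N/\tau)^j=o(2^j)$, which proves the first claim. For the second, write $A^{-1}=\int_0^\infty e^{-tA}dt$. $\square$

\subsection*{Proof of Proposition \ref{prop}}
The entries of $e^{-t(I-\lambda W)}$ are bounded by $e^{-t(1-|\lambda|)}$, so Lemma \ref{decay} and integration give A1. Each row of $W$ puts mass at least $1/2$ on a bounded number of entries. Hence the bounded numbers $c_i=\sum_jW_{ji}^2$ satisfy $\sum_ic_i=\|W\|_F^2\ge cn$.

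Suppose $\lambda\lambda_0>0$. Let $\tilde R$ be $R^{-1}$ rescaled to unit diagonal. On well-conditioned matrices this is a Lipschitz function of $R$ for $\|\cdot\|_F$. We have
\[
\log\det\tilde R(\lambda)=2\log\det(I-\lambda W)-\sum_i\log(1+\lambda^2c_i).
\]
The first term is nonincreasing in $|\lambda|$. For $\lambda>0$ this follows from its power series, and for real eigenvalues from concavity and $\tr W=0$. So $\log\det\tilde R$ changes by at least $cn|\lambda^2-\lambda_0^2|$ between $\lambda_0$ and $\lambda$. The change equals $\int_0^1\tr\{(\tilde R_x^{-1}-I)(\tilde R(\lambda)-\tilde R(\lambda_0))\}dx$, where $\tilde R_x$ interpolates linearly. It is therefore at most $C\sqrt n(|\lambda|+|\lambda_0|)\|\tilde R(\lambda)-\tilde R(\lambda_0)\|_F$ in absolute value, and A2 follows.

Otherwise write $\{\lambda,\lambda_0\}=\{\lambda_-,\lambda_+\}$ with $\lambda_-\le0\le\lambda_+$, and put $R_\pm=R(\lambda_\pm)$ and $A=R_-^{-1}-I$. The off-diagonal entries of $R_+$ and $A$ are at least $c\lambda_+W_{ij}$ and $c|\lambda_-|W_{ij}$ respectively. Hence
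\[
\tr\{A(R_+-R_-)\}\ge\tr\{A(I-R_-)\}=\tr(AR_-A)\ge c\|A\|_F^2 .
\]
So $C\|R_+-R_-\|_F$ bounds $\|A\|_F$, then $\|R_--I\|_F$, and then $\|R_+-I\|_F$. It is thus at least $c\sqrt n(\lambda_++|\lambda_-|)$. $\square$

\section*{Lemmas \ref{conc}--\ref{lan}: the likelihood}
Assumptions A1--A4 are in force in all the remaining lemmas. By Lemma \ref{decay} with exponent $\tau_0$, the entries of $V(\lambda)$ and of each of its derivatives are $O((1+|s_i-s_j|)^{-\tau_0})$. Fix $\sigma>0$ with $V(\lambda)\succeq2\sigma^2I$. Then
\begin{equation}\label{split}
U=\xi+\sigma\varepsilon',\qquad\xi\sim\mathcal N(0,V-\sigma^2I),\quad\varepsilon'\sim\mathcal N(0,I)\text{ independent}.
\end{equation}

\begin{lemma}\label{conc}
Let $F$ be a function of $(U_i,Z_i)_{i\le n}$ that changes by at most $c_i$ when the $i$th pair changes. Then $\PP(|F-\E F|>x)\le C\exp(-cx^2/\sum c_i^2)$ and $\Var F\le C\sum c_i^2$. The same holds given $Z$, with $c_i$ a bound for changes of $U_i$ alone.
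\end{lemma}
\subsection*{Proof of Lemma \ref{conc}}
Given $\xi$, apply McDiarmid's inequality. Next, $|\partial_{\xi_i}\E(F|\xi)|=\sigma^{-1}|\E(F\varepsilon_i'|\xi)|\le c_i/\sigma$, so Gaussian concentration applies to $\E(F|\xi)$. $\square$\medskip

Let $V^\circ$ be the block diagonal part of $V$, so that $\ell^\circ=\cL(Y,\mu,V^\circ)$. For $s\in[0,1]$ put $V_s=V^\circ+s(V-V^\circ)\succeq2\sigma^2I$. Let $e_i=1$ if $s_i$ is within $\sqrt L$ of a face of the grid, and $e_i=L^{-(\tau_0-\tau)/2}$ otherwise. Then $\bar e=n^{-1}\sum e_i\to0$, and the entries of $V-V^\circ$ and of its $\lambda$-derivatives are $O(e_im_{ij})$.

With $P=(V_s-\sigma^2I)^{-1}$ and $\xi=x-\mu$, the decomposition \eqref{split} gives $\cL(y,\mu,V_s)=\log\int e^{\cE(x)}dx$, where
\[
\cE=\sum_i\psi_i(x_i)-\tfrac12\xi^TP\xi+\tfrac12\log\det\tfrac P{2\pi},\qquad\psi_i(x)=y_i\log\Phi(\tfrac x\sigma)+(1-y_i)\log\Phi(-\tfrac x\sigma).
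\]
This formula extends $\cL$ to $y\in[0,1]^n$. Standard properties of the Mills ratio give $-\sigma^{-2}\le\psi_i''\le0$ and $|\psi_i'''|\le C$.

\begin{lemma}\label{der}
Let $y\in[0,1]^n$, $\max|\mu_i|\le C$, $\lambda\in\Theta_\lambda$ and $s\in[0,1]$. To a direction $(\delta y,\delta\mu,\delta\lambda,\delta s)$ attach the weights $w_i=|\delta y_i|+|\delta\mu_i|+|\delta\lambda|+e_i|\delta s|$. The directional derivatives of $\cL(y,\mu,V_s(\lambda))$ of orders one, two and three are bounded by
\[
C\sum_iw_i,\qquad C\sum_{i,j}m_{ij}w_iw_j',\qquad C\sum_{i,j,l}m_{ijl}w_iw_j'w_l''.
\]
Every partial derivative of $\ell_B$ of fixed order in $(\mu,\lambda)$ is $O(L^C)$.
\end{lemma}
\subsection*{Proof of Lemma \ref{der}}
Let $\nu$ be the probability measure with density proportional to $e^\cE$. Moments in this proof are taken under $\nu$. We have $-\nabla^2\cE=P+\Lambda(x)$ with $\Lambda$ diagonal, $0\preceq\Lambda\preceq\sigma^{-2}I$ and $P\succeq cI$. Lemma \ref{decay} gives $\|P\|_m\le C$.

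\emph{Step 1: moments.} By strong log-concavity, $\|\xi_i-\nu\xi_i\|_q\le C_q$ for every $q$. Since $\psi_i''$ is bounded, $\nu\psi_i'(x_i)=-\Lambda_{ii}\,\nu\xi_i+O(1)$ for some numbers $\Lambda_{ii}\in[0,\sigma^{-2}]$. The identity $\nu\nabla\cE=0$ then shows that $(P+\Lambda)\nu\xi$ has bounded entries. By Lemma \ref{decay}, so does $\nu\xi$. Hence $\|\xi_i\|_q\le C_q$.

\emph{Step 2: cumulants.} Call a $C^2$ function $F$ with bounded Hessian \emph{localised at $i$} if $\|\partial_aF\|_4\le Cm_{ia}$ and $\|\partial_a\partial_bF\|_4\le Cm_{iab}$ for all $a,b$. Let $x(t)$ be the diffusion with generator $\Delta+\nabla\cE\cdot\nabla$, which is reversible for $\nu$. Its derivative in the starting point is the matrix $\Pi_{t,0}$ of Lemma \ref{decay} for $A_t=P+\Lambda(x(t))$. Since $A_t\succeq cI$, we have $\|\Pi_{t,t'}\|_m\le Ce^{-c(t-t')}$ on every path. Differentiating again,
\[
|\partial_a\partial_bx_j(t)|=\Big|\int_0^t\sum_l(\Pi_{t,t'})_{jl}\,\psi_l'''(x_l(t'))\,(\Pi_{t',0})_{la}(\Pi_{t',0})_{lb}\,dt'\Big|\le Ce^{-ct}m_{jab}.
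\]
Let $H$ be localised at $l$, and put $\bar H(x)=\int_0^\infty\{\E_xH(x(t))-\nu H\}dt$. By the chain rule, Minkowski's inequality and the invariance of $\nu$, the derivatives of $\bar H$ satisfy the same two $L^4$ bounds as those of $H$. Integration by parts gives the representation $\Cov(F,H)=\nu(\nabla F\cdot\nabla\bar H)$ of \cite{HS}, so
\begin{equation}\label{cov}
|\Cov(F,H)|\le C\sum_a\|\partial_aF\|_2\,m_{al}.
\end{equation}
Let $F$ and $F'$ be localised at $i$ and $j$. Then $|\Cov(F,H)|\le Cm_{il}$. Applying the representation to $(F-\nu F)(F'-\nu F')$ shows that the joint cumulant of $F,F',H$ equals
\[
\Cov(F,\nabla F'\cdot\nabla\bar H)+\Cov(F',\nabla F\cdot\nabla\bar H).
\]
Now $\|\partial_a(\nabla F'\cdot\nabla\bar H)\|_2\le C\sum_b(m_{jab}m_{lb}+m_{jb}m_{lab})\le Cm_{jla}$, and similarly for the other term. By \eqref{cov} the cumulant is $O(m_{ijl})$.

\emph{Step 3: derivatives.} Let $D_i$ denote $\partial_{y_i}$, $\partial_{\mu_i}$, or differentiation in $V$ along a symmetric matrix $E$ with $|E_{ab}|\le m_{ia}m_{ib}$. In the three cases $D_i\cE$ equals
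\[
\log\Phi(x_i/\sigma)-\log\Phi(-x_i/\sigma),\qquad(P\xi)_i,\qquad\tfrac12\xi^TPEP\xi-\tfrac12\tr(PE).
\]
By Step 1 each is localised at $i$. Higher derivatives of $\cE$ that involve $y$ vanish. The other second derivatives $D_iD_j'\cE$ have the forms $-P_{ij}$, $-(PEP\xi)_j$ and $-\xi^TPEPE'P\xi+\frac12\tr(PEPE')$. Their means are $O(m_{ij})$, and $\|\partial_aD_iD_j'\cE\|_2\le Cm_{ij}(m_{ia}+m_{ja})\le Cm_{ija}$. A third derivative is a sum of such matrix products passing through $i,j,l$ in some order, so its mean is $O(m_{ijl})$.

We have $D_i\cL=\nu D_i\cE$ and $D_iD_j'\cL=\nu D_iD_j'\cE+\Cov(D_i\cE,D_j'\cE)$. The third derivative of $\cL$ is the sum of $\nu D_iD_j'D_l''\cE$, three terms like $\Cov(D_iD_j'\cE,D_l''\cE)$, and the joint cumulant of the first derivatives. By Step 2, the three derivatives of $\cL$ are $O(1)$, $O(m_{ij})$ and $O(m_{ijl})$.

A symmetric matrix with entries $O(w_am_{ab})$ is the sum of its symmetrised rows, and the $i$th of these is $O(w_i)$ times an admissible $E$. The chain rule now gives the stated bounds. When several differentiations fall on $V_s(\lambda)$, the resulting matrix has weights at most $C$ times the product of their weights. Such terms are absorbed because $m_{ii}=1$ and $m_{iil}\ge m_{il}$.

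\emph{Step 4: blocks.} Apply Step 1 to the $O(L^N)$ sites of $B$. The derivatives of $\ell_B$ are polynomials in joint moments of derivatives of $\cE$. The latter are quadratic polynomials in $\xi$ with coefficients $O(L^C)$. $\square$\medskip

The information identity gives $\cI=-n^{-1}\E D^2\ell$. Put $\cI^\circ=-n^{-1}\E D^2\ell^\circ$. A direction $\ba=(u,h)$ corresponds to $\delta\mu_i=X_i^Tu_\beta+h(Z_i)$ and $\delta\lambda=u_\lambda$. Changing $(U_l,Z_l)$ changes only $y_l$, $\mu_l$ and $\delta\mu_l$. For nonrandom directions, Lemmas \ref{conc} and \ref{der} therefore give
\begin{equation}\label{hess}
\Var\big(n^{-1}D^2\ell[\ba,\ba']\big)\le Cn^{-1}\|\ba\|_\infty^2\|\ba'\|_\infty^2 .
\end{equation}
For arbitrary directions and bounded $\eta$, Lemma \ref{der} gives
\begin{equation}\label{third}
|D^3\ell(\eta)[\ba,\ba',\ba'']|\le Cn\|\ba\|_\infty\|\ba'\|_\infty\|\ba''\|_\infty .
\end{equation}
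Both bounds also hold for $\ell^\circ$. By A3,
\begin{equation}\label{design}
n^{-1}\sum_i\E\{X_i^Tu_\beta+h(Z_i)\}^2\ge c\int n^{-1}\sum_i\{X_i^Tu_\beta+h(z)\}^2dz\ge c(|u_\beta|^2+\|h\|_2^2).
\end{equation}
Finally, $\pi_{ij}$ is the Gaussian copula evaluated at $(\pi_i,\pi_j,R_{ij})$. Its derivatives in the first two arguments lie in $[0,1]$. Its derivative in the third is a bivariate normal density, and lies in $[c,C]$. We call these facts the \emph{copula bounds}.

\begin{lemma}\label{info}
\begin{itemize}
\item[(a)] $c\|\ba\|^2\le\cI(\ba,\ba)\le C\|\ba\|^2$.
\item[(b)] $n^{-1}\E(D\ell[\ba]-D\ell^\circ[\ba])^2+|\cI(\ba,\ba)-\cI^\circ(\ba,\ba)|\le C\bar e\|\ba\|^2$.
\item[(c)] There are $\ba^L(u)=(u,h_u^L)\in\HH_L$, linear in $u$, with $\|\ba^L(u)\|_\infty+\|\ba^*(u)\|_\infty\le C|u|$ and $\|\ba^L(u)-\ba^*(u)\|_\infty\to0$.
\end{itemize}
\end{lemma}
\subsection*{Proof of Lemma \ref{info}}
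(a) The weights of $\ba$ satisfy $\E w_i^2\le C\|\ba\|^2$, so Lemma \ref{der} gives the upper bound. For the lower bound fix $Z$ and a direction $(\delta\mu,\delta\lambda)$. Let $\cJ$ be the conditional Fisher information in this direction, and $\delta\pi_i$ the derivative of $\pi_i$. The Cram\'er--Rao inequality for $\sum_i(\delta\pi_i)Y_i$, with Lemma \ref{conc}, gives $\sum_i(\delta\pi_i)^2\le C\cJ$.

The statistic $\sum_{i\ne j}\dot R_{ij}Y_iY_j$ has variance $O(n)$, and A2 implies $\|\dot R(\lambda_0)\|_F^2\ge cn$. By the copula bounds, the derivative of its mean is at least $cn|\delta\lambda|-C\sum_i|\delta\pi_i|$ in absolute value. A second use of the Cram\'er--Rao inequality gives $n(\delta\lambda)^2\le C\cJ$. Since $|\delta\mu_i|\le C(|\delta\pi_i|+|\delta\lambda|)$,
\begin{equation}\label{coer}
\cJ\ge c\{|\delta\mu|^2+n(\delta\lambda)^2\}.
\end{equation}
Take expectations and use \eqref{design}.

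(b) Integrate in $s$. By Lemma \ref{der}, $|D^2\ell[\ba,\ba]-D^2\ell^\circ[\ba,\ba]|\le C\sum m_{ijl}w_iw_je_l$, whose mean is at most $Cn\bar e\|\ba\|^2$. The difference of the scores is centred given $Z$. When $Y_l$ changes, it changes by at most $c_l=C\sum_{i,j}m_{ijl}w_ie_j$. Minkowski's inequality gives $\E c_l^2\le C\|\ba\|^2\sum_jm_{jl}e_j$. Apply Lemma \ref{conc}.

(c) Let $|u|\le1$, and let $\cJ_{ij}$ and $\cJ_{i\lambda}$ be the entries of the conditional information matrix of $(\mu,\lambda)$. Orthogonality of $\ba^*(u)$ to every $(0,h)$ means that, for almost every $z$,
\[
\frac1n\sum_iq_i(z)\,\E\Big[\cJ_{ii}h_u^*(z)+\sum_{j\ne i}\cJ_{ij}h_u^*(Z_j)+\sum_j\cJ_{ij}X_j^Tu_\beta+\cJ_{i\lambda}u_\lambda\ \Big|\ Z_i=z\Big]=0 .
\]
Here $\cJ_{ii}\ge c$ by \eqref{coer}, and $\E|h_u^*(Z_j)|\le C$ by (a). With subscripts for $\mu$-derivatives, $\partial_{\mu_i}\cJ_{ij}=-\E(\cL_{iij}+\cL_{ij}\cL_i|Z)$. So $\cJ_{ij}$ and $\partial_{\mu_i}\cJ_{ij}$ are $O(m_{ij})$, and similarly $\cJ_{i\lambda}$ and $\partial_{\mu_i}\cJ_{i\lambda}$ are $O(1)$. These quantities depend on $Z_i$ only through $g_0(Z_i)$. Solving for $h_u^*(z)$ gives $\|h_u^*\|_{\cC^{\kappa\wedge1}}\le C$. Take for $h_u^L$ its Bernstein polynomial of degree $L$. $\square$\medskip

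The next proof deduces normality of the score from stability of the Hessian, a device found in \cite{Sw,LY}.

\begin{lemma}\label{lan}
Let $\ba=\ba_n$ be nonrandom with $\|\ba\|_\infty\le C$, and put $\Delta(\ba)=n^{-1/2}D\ell[\ba]$. Then
\[
\ell(\eta_0+n^{-1/2}\ba)-\ell(\eta_0)=\Delta(\ba)-\tfrac12\cI(\ba,\ba)+o_p(1),
\]
and $\Delta(\ba)\to\mathcal N(0,v)$ along any subsequence on which $\cI(\ba,\ba)\to v$.
\end{lemma}
\subsection*{Proof of Lemma \ref{lan}}
The expansion follows from \eqref{hess} and \eqref{third}. By Lemma \ref{der} its remainder is also bounded by a constant. Replace $\ba$ by $t\ba$ and use that a likelihood ratio has mean one. This first gives $\sup_n\E e^{t\Delta(\ba)}<\infty$ for each $t$. The Cauchy--Schwarz inequality then gives $\E\exp\{t\Delta(\ba)-t^2\cI(\ba,\ba)/2\}\to1$. So the moment generating functions converge. $\square$

\section*{Lemmas \ref{pilot}--\ref{debias}: the estimators}
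\begin{lemma}\label{pilot}
For every $\alpha>0$ there is $c_1\in(0,1/2)$ with $\|\tilde\eta-\eta_0\|_\infty=o_p(n^{-c_1})$.
\end{lemma}
\subsection*{Proof of Lemma \ref{pilot}}
The criterion $\mathcal Q_n$ is Lipschitz in $\|\eta\|_\infty$ and has bounded differences $C/n$. The set $\Theta\times\mathcal G$ has $\epsilon$-nets of log-cardinality $O(\epsilon^{-d/\alpha})$. Lemma \ref{conc} and a union bound give $\sup|\mathcal Q_n-\E\mathcal Q_n|=O_p(n^{-\alpha/(2\alpha+d)})$. With the superscript $0$ for values at $\eta_0$, put
\[
\epsilon(\eta)^2=\E\mathcal Q_n(\eta)-\E\mathcal Q_n(\eta_0)=\frac1n\E\Big[\sum_i(\pi_i-\pi_i^0)^2+\sum_{i\ne j}m_{ij}(\pi_{ij}-\pi_{ij}^0)^2\Big].
\]
The copula bounds give $\sum m_{ij}(R_{ij}-R_{ij}^0)^2\le Cn\epsilon(\eta)^2$. Since $|R_{ij}-R_{ij}^0|\le C|\lambda-\lambda_0|m_{ij}$, A2 gives
\[
cn|\lambda-\lambda_0|\le\sum m_{ij}|R_{ij}-R_{ij}^0|\le Cn\epsilon(\eta).
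\]
Also $|\mu_i-\mu_i^0|\le C(|\pi_i-\pi_i^0|+|\lambda-\lambda_0|)$, so \eqref{design} yields $\|\eta-\eta_0\|\le C\epsilon(\eta)$. Thus $\|\tilde\eta-\eta_0\|$ has a polynomial rate. Conclude with the inequality $\|h\|_\infty\le C\|h\|_2^{2\alpha'/(2\alpha'+d)}$, $\alpha'=\alpha\wedge1$, valid on bounded subsets of $\cC^\alpha$. $\square$\medskip

Write $A\prec x_n$, or $A=O_\prec(x_n)$, if for every $\epsilon>0$ there is $c>0$ with $\PP(|A|>n^\epsilon x_n)\le n^{-c}$ for large $n$. This relation absorbs powers of $L$, and maxima over $O(L^C)$ variables that satisfy it uniformly. We have $\dim\HH_L=O(L^C)$. The Nikolskii and Markov inequalities give $\|h\|_{\cC^\alpha}\le CL^C\|h\|_2$ for the polynomials in $\HH_L$.

Put $r_n=\sqrt{k/n}$, $\zeta_Q=\E\hat\zeta_Q^l$ and $\bar\zeta_Q^l=\E(\hat\zeta_Q^l\,|\,U,\text{folds})$. Regard these as elements of the Banach space of $C^{J+2}$ functions of $(\theta,\gamma)$, with $\theta$ in a small fixed ball around $\theta_0$ and $\gamma$ in a large fixed ball. For a family $v=(v_Q)$ in this space put $|v|_\infty=\max_Q\|v_Q\|$ and $|v|_1=k^{-1}\sum_Q\|v_Q\|$.

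\begin{lemma}\label{cell}
The following statements hold for any $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] For all $q\geq1$ and $\epsilon>0$, the $L^q$ norms of $|\hat\zeta^l-\zeta|_\infty$ and $|\bar\zeta^l-\zeta|_\infty$ are $O(n^\epsilon r_n)$ and $O(n^{\epsilon-1/2})$.
\item[(b)] For $(\theta,v)$ within a fixed distance $c_0$ of $(\theta_0,\zeta_Q)$, the function $v(\theta,\cdot)$ has a unique root $\Gamma(\theta,v)$. The derivatives of $\Gamma$ up to order $J+2$ are bounded.
\item[(c)] The function $g^*$ equal to $\bp^T\Gamma(\theta_0,\zeta_Q)$ on each $Q$ satisfies $\|g^*-g_0\|_\infty\le Cb_n^\alpha$.
\end{itemize}
\end{lemma}
\subsection*{Proof of Lemma \ref{cell}}
Consider $A=(Tk/n)\sum_{B\subset\cS_l}\varphi_B$, where $\varphi_B=O(L^C)$ is a function of $(U_i,Z_i)_{i\in B}$ that vanishes unless one of these $Z_i$ lies in $Q$. Let $\bar A=\E(A|U,\text{folds})$. Conditionally, the summands are independent and $O(L^Cr_n^2)$, with total variance $O(L^Cr_n^2)$. Moreover $k\E(\varphi_B|U)=O(L^C)$. Bernstein's inequality for $A-\bar A$, Lemma \ref{conc} for $\bar A$ given the folds, and Hoeffding's inequality for the folds give
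\begin{equation}\label{avg}
\|A-\bar A\|_q\le C_qL^Cr_n,\qquad\|\bar A-\E A\|_q\le C_qL^Cn^{-1/2}.
\end{equation}
Apply this to the derivatives of $\hat\zeta_Q^l$ up to order $J+3$, and use the Sobolev embedding with $q$ large. The maximum over cells costs a factor $k^{1/q}$. This proves (a).

By A3, $\|\zeta_Q\|\le C$ and $-\partial_\gamma\zeta_Q\succeq cI$. The coefficient vector $\gamma_Q^0$ of a Taylor polynomial of $g_0$ on $Q$ is bounded, and $|\zeta_Q(\theta_0,\gamma_Q^0)|\le Cb_n^\alpha$. For small $c_0$ the map $-v(\theta,\cdot)$ is strongly monotone. It therefore has a unique root, within $C|v(\theta,\gamma_Q^0)|$ of $\gamma_Q^0$. This gives (c). The implicit function theorem for the evaluation map $(\theta,\gamma,v)\mapsto v(\theta,\gamma)$ gives (b). $\square$\medskip

Define $\rho_\ba\in L^2$ by $\cI^\circ(\ba,(0,h))=\int\rho_\ba h$ for all $h$. By Lemma \ref{info}, $\|\rho_\ba\|_2\le C\|\ba\|$.

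\begin{lemma}\label{debias}
Under \eqref{tune}, uniformly over nonrandom $\ba\in\HH_L$ with $\|\ba\|\le C$:
\begin{itemize}
\item[(a)] $\hat\Psi(\theta_0)[\ba]=n^{-1}D\ell^\circ[\ba]+R_\ba+O_\prec(n^{-1/2-c})$, where $\E R_\ba^2\le C\|\rho_\ba\|_2^2/n$;
\item[(b)] for each $u$ there is a bounded nonrandom function $h_u$, not depending on $\ba$, with
\[
\sup_{|\theta-\theta_0|\le n^{-c_1}}\big|\partial_\theta\hat\Psi(\theta)[\ba]\,u+\cI^\circ(\ba,(u,h_u))\big|\prec n^{-c}.
\]
\end{itemize}
\end{lemma}
\subsection*{Proof of Lemma \ref{debias}}
Let $\cF(\theta,v)=(T/n)\sum_{B\subset\cS_{J+1}}D\ell_B(\theta,g)[\ba]$, where $g=\bp^T\Gamma(\theta,v_Q)$ on $Q$. Write $\cF^{(s)}$ for its $s$th derivative in $v$. Then \eqref{psi} equals
\begin{equation}\label{taylor}
\sum_{s=0}^J\frac1{s!}\cF^{(s)}(\theta,\hat\zeta^0)[\hat\zeta^1-\hat\zeta^0,\dots,\hat\zeta^s-\hat\zeta^0].
\end{equation}
Let $\mathcal A$ be the $\sigma$-field generated by $U$, the folds and the $Z_i$ with $i\in\cS_0\cup\cS_{J+1}$. We work on the event that $|\hat\zeta^0-\zeta|_\infty\le c_0/2$ and that each cell contains at most $Cn/k$ of the $Z_i$, $i\in\cS_{J+1}$. This event belongs to $\mathcal A$ and has probability $1-O(n^{-c})$. On it, Lemmas \ref{der} and \ref{cell} give, for $1\le l\le s\le J+1$,
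\begin{equation}\label{multi}
|\cF^{(s)}(\theta,v)[v^1,\dots,v^s]|\le CL^C\,|v^l|_1\prod_{j\ne l}|v^j|_\infty .
\end{equation}
The same bound holds after one differentiation in $\theta$. In Steps 1--3, $\theta=\theta_0$ is omitted.

\emph{Step 1: terms of order at least two.} Let $\mathsf M$ be an $\mathcal A$-measurable $s$-linear form satisfying \eqref{multi} with $1$ in place of $CL^C$. Let $v$ be $\zeta$ or $\hat\zeta^0$. We claim that
\begin{equation}\label{decouple}
\mathsf M[\hat\zeta^1-v,\dots,\hat\zeta^s-v]-\mathsf M[\zeta-v,\dots,\zeta-v]\prec n^{-1/2}r_n^{s-1}.
\end{equation}
Given $\mathcal A$, the families $\hat\zeta^1,\dots,\hat\zeta^J$ are functions of disjoint sets of independent $Z_i$. So the conditional mean of the first term is $\mathsf M[\bar\zeta^1-v,\dots,\bar\zeta^s-v]$. By Lemma \ref{cell}(a), this differs from the second term by $O_\prec(n^{-1/2}r_n^{s-1})$. Resampling one $Z_i$ changes $\hat\zeta^l$ by $O(1/n)$ in $|\cdot|_1$. By the Efron--Stein inequality, the conditional variance is at most $Cn^{-1}\sum_l\E(\prod_{j\ne l}|\hat\zeta^j-v|_\infty^2\,|\,\mathcal A)$. Lemma \ref{cell}(a) now gives \eqref{decouple}.

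Apply \eqref{decouple} to the terms $s\ge2$ of \eqref{taylor}, and then Taylor's formula at $\hat\zeta^0$. This shows that \eqref{taylor} equals
\begin{equation}\label{two}
\cF(\zeta)+\cF^{(1)}(\hat\zeta^0)[\hat\zeta^1-\zeta]+O_\prec(n^{-1/2}r_n+r_n^{J+1}).
\end{equation}
By \eqref{tune} the remainder is $O_\prec(n^{-1/2-c})$.

\emph{Step 2: the linear term.} We have $\cF^{(1)}(\hat\zeta^0)[v]=k^{-1}\sum_Q\hat x_Q^T\,\partial_v\Gamma(\hat\zeta_Q^0)v_Q$, where
\[
\hat x_Q=\frac{Tk}n\sum_{B\subset\cS_{J+1}}D^2\ell_B(\theta_0,\hat g_{\theta_0,0})[\ba,(0,\mathbb I_Q\bp)].
\]
Replace $\hat g_{\theta_0,0}$ by $g_0$ and use \eqref{avg}. This gives $\max_Q|\hat x_Q-x_Q|\prec r_n+b_n^\alpha$, with $x_Q=-k\int_Q\bp\rho_\ba=O(L^C)$. Now replace $\hat x_Q$ by $x_Q$ and $\hat\zeta_Q^0$ by $\zeta_Q$. By \eqref{decouple} with $s=1$ and $v=\zeta$, the linear term in \eqref{two} changes by $O_\prec(n^{-1/2}(r_n+b_n^\alpha))$. Since $\partial_v\Gamma(\zeta_Q)v_Q=-(\partial_\gamma\zeta_Q)^{-1}v_Q$, evaluated at the root, the term becomes
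\[
\frac Tn\sum_{i\in\cS_1}\omega(Z_i)\{Y_i-\pi_i(g^*(Z_i))\},\qquad\omega=-x_Q^T(\partial_\gamma\zeta_Q)^{-1}\bp\ \text{ on }Q .
\]
It has mean zero by the definition of $g^*$, and $\|\omega\|_2\le C\|\rho_\ba\|_2$. Split $Y_i-\pi_i(g^*(Z_i))$ at $\pi_i(g_0(Z_i))$. The first part is centred given $Z$ and the folds, and by Lemma \ref{conc} its second moment is at most $C\|\omega\|_2^2/n$. Its average over relabellings is $R_\ba$. The second part is a sum of independent block terms, with mean zero and variance $O(L^Cb_n^{2\alpha}/n)$.

\emph{Step 3: approximation bias.} The average of $\cF(\zeta)$ over relabellings is $n^{-1}D\ell^\circ(\theta_0,g^*)[\ba]$. By \eqref{hess} and \eqref{third} it equals
\[
n^{-1}D\ell^\circ[\ba]-\int\rho_\ba(g^*-g_0)+O_\prec(b_n^{2\alpha}+n^{-1/2}b_n^\alpha).
\]
Writing $B(i)$ for the block of $i$, we have $\rho_\ba=f\rho_1$ with
\[
\rho_1(z)=-n^{-1}\sum_iq_i(z)\,\E\big(\partial_{\mu_i}D\ell_{B(i)}[\ba]\ \big|\ Z_i=z\big).
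\]
Given all of $Z$, the expectation is $\sum_ye^{\ell_B}\partial_{\mu_i}D\ell_B[\ba]$, summed over the outcomes $y$ in $B=B(i)$. It is linear in the direction and has $\mu$-derivatives $O(L^C)$ of each fixed order. Hence $\|\rho_1\|_{\cC^\kappa}=O(L^C)$.

The function $\rho_2(z)=n^{-1}\sum_iq_i(z)\partial_t\pi_i(g_0(z))$ is bounded below and bounded in $\cC^\kappa$. Linearising the equation that defines $g^*$ gives $k\int_Q\bp f\rho_2(g^*-g_0)=O(b_n^{2\alpha})$. Approximate $\rho_1/\rho_2$ on each cell by a Taylor polynomial, with error $O(L^Cb_n^\kappa)$. Then, by \eqref{tune},
\[
\int\rho_\ba(g^*-g_0)=\int\frac{\rho_1}{\rho_2}f\rho_2(g^*-g_0)=O(L^Cb_n^{\alpha+\kappa})=O(n^{-1/2-c}).
\]
This proves (a).

\emph{Step 4: the derivative.} By \eqref{multi}, the $\theta$-derivatives of the terms $s\ge1$ in \eqref{taylor} are $O_\prec(r_n)$, uniformly in $\theta$. The derivative of the term $s=0$ is $\partial_\theta\cF(\theta_0,\zeta)+O_\prec(n^{-c_1}+r_n)$. The average of $\partial_\theta\cF(\theta_0,\zeta)u$ over relabellings is $n^{-1}D^2\ell^\circ(\theta_0,g^*)[\ba,(u,h_u)]$, where $h_u=\bp^T\partial_\theta\Gamma(\theta_0,\zeta_Q)u$ on $Q$. Now \eqref{hess} and \eqref{third} give (b). $\square$

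\section*{Proof of Theorem \ref{t1}}
The bounds on $\cI_n^*$ follow from Lemma \ref{info}(a). By Lemma \ref{info}(b), $\cI^\circ$ is coercive for large $n$. Let $\ba^\circ(u)$ minimise $\cI^\circ(\ba,\ba)$ over $\ba=(u,h)\in\HH_L$. For $\mathbf e=\ba^\circ(u)-\ba^L(u)$, the normal equations and Lemma \ref{info} give
\[
c\|\mathbf e\|^2\le\cI^\circ(\mathbf e,\mathbf e)=\cI(\ba^*(u),\mathbf e)-\cI^\circ(\ba^L(u),\mathbf e)=o(1)\|\mathbf e\|.
\]
So $\|\ba^\circ(u)-\ba^*(u)\|\to0$. Since $\cI(\ba^*(u),(0,h))=0$ for all $h$, it follows that $\|\rho_{\ba^\circ(u)}\|_2\to0$.

By \eqref{hess}, \eqref{third} and Lemma \ref{pilot}, the forms $-n^{-1}D^2\ell^\circ(\tilde\eta)$ and $\cI^\circ$ differ on $\HH_L$ by $O_p(n^{-c})$ in operator norm. Therefore $\|\hat\ba(u)-\ba^\circ(u)\|=O_p(n^{-c})$ and $\hat\cI^*-\cI_n^*=o_p(1)$.

Apply Lemma \ref{debias}(a) to an orthonormal basis of $\HH_L$, noting that $\E(D\ell^\circ[\ba])^2\le Cn\|\ba\|^2$. The linear form $\hat\Psi(\theta_0)$ thus has norm $O_\prec(n^{-1/2})$, and we may replace $\hat\ba(u)$ by $\ba^\circ(u)$ in $S(\theta_0)$. Lemmas \ref{debias}(a) and \ref{info} then give
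\[
\sqrt n\,u^TS(\theta_0)=n^{-1/2}D\ell^\circ[\ba^\circ(u)]+o_p(1)=u^T\Delta_n+o_p(1).
\]
In the same way, Lemma \ref{debias}(b) extends by linearity to $\ba=\hat\ba(u)$. As $\cI(\ba^*(u),(u',h))=u^T\cI_n^*u'$ for every $h$, we get $\partial_\theta S(\theta)=-\cI_n^*+o_p(1)$ uniformly on the ball $|\theta-\theta_0|\le n^{-c_1}$.

The map $\Xi(\theta)=\theta+(\hat\cI^*)^{-1}S(\theta)$ therefore has Lipschitz constant $\epsilon_n=o_p(1)$ on this ball, and $\Xi(\theta_0)-\theta_0=O_p(n^{-1/2})$. With probability tending to one, $\Xi$ maps the ball into itself, the ball contains $\tilde\theta$, and
\begin{equation}\label{newton}
|\hat\theta-\Xi(\theta_0)|\le\epsilon_n^L+2\epsilon_n|\Xi(\theta_0)-\theta_0|=o_p(n^{-1/2}).
\end{equation}
This is the stated expansion. Normality follows from Lemma \ref{lan} with $\ba=\ba^*(u)$, by the Cram\'er--Wold device along subsequences. $\square$

\section*{Proof of Theorem \ref{t2}}
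For fixed $u$ and large $n$, the point $\eta_0+n^{-1/2}\ba^L(u)$ lies in $\Theta\times\mathcal G$, by A4 and because $\|h_u^L\|_{\cC^\alpha}=O(L^C)$. By Lemmas \ref{info}(c) and \ref{lan}, this family is locally asymptotically normal in $u$ with information $\cI^*$. In such a family, the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} bounds the local asymptotic minimax risk for $u$ from below by $\int w\,d\mathcal N(0,(\cI^*)^{-1})$. This is the inequality.

For equality, take any sequence $\eta_n=\eta_0+n^{-1/2}\ba_n$ with $\ba_n=(u_n,h_n)$ and $\|\ba_n\|_\infty\le K$. By Lemma \ref{lan}, $(\cI_n^*)^{-1}\Delta_n$ and the log-likelihood ratio are jointly asymptotically normal along subsequences, with covariance $\lim u_n$. Theorem \ref{t1} and Le Cam's third lemma give $\sqrt n(\hat\theta-\theta_n)\to\mathcal N(0,(\cI^*)^{-1})$ under $\eta_n$. $\square$

\section*{Proof of Theorem \ref{t3}}
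Fix $\epsilon\in(0,1]$ and put $b=(\epsilon/n)^{2/(4\alpha+d)}$. Since $\alpha\le d/4$, we have $nb^d\le1$. Take a smooth compactly supported $\varphi$ with $\sum_{j\in\mathbb Z^d}\varphi(x-j)^2=1$, and an integer $q$ with $2q\alpha>d$. Let the $\omega_j$ be bounded, independent and identically distributed, with the first $2q-1$ moments of $\mathcal N(0,1)$. Gauss quadrature provides such a law. Put
\[
g_\omega(z)=g_0(z)+v\sum_j\omega_j\varphi(z/b-j),\qquad v=c_2b^\alpha .
\]
For a small $c_2$ not depending on $\epsilon$, every $(\beta_0,0,g_\omega)$ lies in $\mathcal U$. Let $P_0$ be the resulting mixture law of the data. Let $P_1$ be the law under $\eta_1=(1+v^2)^{-1/2}(\beta_0,0,g_0)$, which lies in $\mathcal U$ for large $n$.

First replace the $\omega_j$ by standard normal variables, one at a time. Let $n_j$ be the number of $Z_i$ in the support of the $j$th bump; its moments are bounded. Given $Z$ and $\omega$, the law of $Y$ is a product in which $n_j$ factors depend on $\omega_j$. Its derivative of order $2q$ in $\omega_j$ has total variation norm at most $C(n_jv)^{2q}$. By Taylor's formula, all the replacements together change $P_0$ by $O(b^{-d}v^{2q})=o(1)$ in total variation.

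After the replacements, and given $Z$, $Y$ is the sign pattern of $\mathcal N(\mu^0,I+v^2\Sigma)$. Here $\Sigma$ is a correlation matrix with $\Sigma_{ij}=0$ unless $|Z_i-Z_j|\le Cb$. Under $P_1$, $Y$ is the sign pattern of $\mathcal N(\mu^0,(1+v^2)I)$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the Kullback--Leibler divergence of the first normal law from the second is at most $v^4\sum_{i\ne j}\Sigma_{ij}^2$. Its mean is $O(v^4n^2b^d)=O(\epsilon^2)$. By Pinsker's inequality,
\begin{equation}\label{tv}
\|P_0-P_1\|_{TV}\le C\epsilon+o(1).
\end{equation}
The values of $\beta_1$ under $P_0$ and $P_1$ differ by at least $cv^2$, which is of order $(\epsilon/n)^{4\alpha/(4\alpha+d)}$. With $\epsilon$ small and fixed, the two-point argument gives (i).

For (ii), suppose $\beta_{01}>0$; the other case is symmetric. The difference is at least $c\sqrt{\epsilon/n}$. Uniform normality would give $P_0(T_n\le\beta_{01})\to1/2$ and $\liminf P_1(T_n\le\beta_{01})\ge\Phi(c\sqrt\epsilon)$. For small $\epsilon$ this contradicts \eqref{tv}. $\square$

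\section*{Proof of Theorem \ref{t4}}
At $\theta_0$, the ratio $\partial_t^r\pi_i/\partial_t\pi_i$ is a polynomial of degree $r-1$ in $X_i^T\beta_0+t$, with leading coefficient $(-V_{ii})^{1-r}$. Since $X_i$ has a density, the $L^2$ norm of a polynomial of bounded degree in $X_i$ is equivalent to the norm of its coefficients. By the law of large numbers, uniform over compact sets of $t$, the Gram matrix defining the $w_r$ is at least $cI$ with probability tending to one. We condition on a value of $X$ for which this holds, together with A3 and the law of large numbers in Step 3. For $\theta$ near $\theta_0$, the functions $w_{ri}$, $\chi_r$, $\bd_i$, $\bd_{ij}$, $\varphi_1$ and $\varphi_2$ then have bounded derivatives of every order on compact sets.

\emph{Step 1: bias.} Let $g$ be nonrandom and bounded, and put $\bar G=\E\hat G$. Let $\bar M(\theta,g)$ be $M(\theta,g)$ with its two sums replaced by their means and $\hat G$ replaced by $\bar G$. At $\theta_0$, duality gives
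\[
n^{-1}\sum_iw_{ri}(t)\{\pi_i(x)-\pi_i(t)\}=(x-t)^r/r!+O(|x-t|^{J'+1}).
\]
The $Z_i$ are identically distributed, so Taylor's formula gives $\bar G\varphi=\E\varphi(g(Z),g_0(Z))+O(\|g-g_0\|_\infty^{J'+1})$. Applying this to $\varphi_1$ and to each pair of arguments of $\varphi_2$, we obtain
\begin{equation}\label{bias}
\bar M(\theta_0,g)=O(\|g-g_0\|_\infty^{J'+1}).
\end{equation}
By Lemma \ref{conc}, $\hat G-\bar G$ applied to a Fourier mode of frequency $\omega$ has $L^2$ norm at most $C(1+|\omega|)^{J'}n^{-1/2}$. Expanding a smooth cut-off of $\varphi_2$ in a Fourier series gives
\begin{equation}\label{quad}
\E\big|\{(\hat G-\bar G)\otimes(\hat G-\bar G)\}\varphi_2\big|=O(1/n).
\end{equation}
In particular $\E M=\bar M+O(1/n)$.

\emph{Step 2: the trial function.} Put $\check g=\bar\pi_{\theta_0}^{-1}\circ\hat P$. Lemma \ref{conc}, applied to the numerator and denominator in each bin, gives $\|\check g-g_0\|_\infty=O_p(n^{-(\alpha\wedge1)/(12d)}\log n)$. By the choice of $J'$, $\|\check g-g_0\|_\infty^{J'+1}=o_p(n^{-1/2})$.

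Let $O=\{1,\dots,n_0\}$. Resample the $Z_i$, $i\in O$, and replace $U$ by $U'=U+V_{\cdot O}V_{OO}^{-1}(U_O^\dagger-U_O)$, where $U_O^\dagger$ is an independent copy of $U_O$. The new sample has the original law and is independent of $\check g$. The standard deviation $\sigma_i$ of $U_i'-U_i$ is at most $C\sum_{j\in O}m_{ij}$. For $i\notin O$, $Y_i$ changes with probability at most $C\sigma_i\log n+1/n$. So the two samples differ at $O_p(n_0\log n)=o_p(\sqrt n)$ sites.

For a given $g$, one observation changes $M(\theta_0,g)-M(\theta_0,g_0)$ by at most $C\|g-g_0\|_\infty/n$. We may therefore evaluate this difference, at $g=\check g$, on the new sample. Conditioning on $\check g$ and using \eqref{bias}, \eqref{quad} and Lemma \ref{conc}, we get
\begin{equation}\label{oracle}
\check S(\theta_0)=M(\theta_0,g_0)+o_p(n^{-1/2}).
\end{equation}

\emph{Step 3: the Jacobian.} On the ball $|\theta-\theta_0|\le n^{-c_1}$, replacing $\theta$ by $\theta_0$ and $\hat P$ by $\bar\pi_{\theta_0}\circ g_0$ changes $\partial_\theta\check S$ by $o_p(1)$. By Lemma \ref{conc} and the Fourier expansion, we may also replace $M$ by $\bar M$. By \eqref{bias}, the derivative of $\bar M$ in $g$ vanishes at $\eta_0$.

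Let $t$ and $t'$ be independent copies of $g_0(Z)$. At $\eta_0$, the terms in which $\bd_i$, $\bd_{ij}$ or $w_{ri}$ is differentiated cancel, and $\partial_\theta\bar G\varphi=-\sum_r\E\{\partial_x^r\varphi(t,t)\chi_r(t)\}$ for fixed $\varphi$. Hence $\partial_\theta\check S=-A+o_p(1)$ uniformly on the ball, where
\[
A=\frac1n\sum_i\E\,\bd_i(t)\bd_i(t)^T+\frac1n\sum_{i\ne j}m_{ij}\,\E\,\bd_{ij}(t,t')\bd_{ij}(t,t')^T .
\]

We show that $A\succeq cI$. Let $|u|=1$, $x_r=u^T\chi_r(t)$ and $\varsigma_i=(\frac12u_\lambda\dot V_{ii}-x_2)/V_{ii}$. Define
\[
\mathcal T_i=(X_i^Tu_\beta-x_1)\partial_t+\varsigma_iV_{ii}\partial_t^2-\sum_{r\ge3}x_r\partial_t^r ,
\]
and let $\mathcal T_j'$ be the corresponding operator in $t'$. The heat equation for Gaussian densities gives
\[
u^T\bd_i=\mathcal T_i\pi_i,\qquad u^T\bd_{ij}=(\mathcal T_i+\mathcal T_j'+u_\lambda\dot V_{ij}\partial_t\partial_{t'})\pi_{ij}.
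\]
The ratio $\mathcal T_i\pi_i/\partial_t\pi_i$ is the following polynomial in $X_i$:
\[
X_i^T(u_\beta-\varsigma_i\beta_0)-(x_1+\varsigma_it)-\sum_{r\ge3}x_r\,\partial_t^r\pi_i/\partial_t\pi_i .
\]
The law of large numbers applies to $n^{-1}\sum_i(\mathcal T_i\pi_i)^2$, uniformly over bounded $(u,t,x_1,\dots,x_{J'})$. Reading off the coefficients from the highest degree down, we find that
\[
\epsilon^2:=\frac1n\sum_i\E\Big[\sum_{r\ge3}x_r^2+|u_\beta-\varsigma_i\beta_0|^2+(x_1+\varsigma_it)^2\Big]\le Cu^TAu+o(1).
\]
Put $\varsigma=u_\beta^T\beta_0/|\beta_0|^2$. Then $|u_\beta-\varsigma\beta_0|\le\epsilon$. In root mean square over $i$ and $t$, $\varsigma_i-\varsigma$ is $O(\epsilon)$, and so are the coefficients of
\[
\mathcal T_i-\varsigma\{(X_i^T\beta_0+t)\partial_t+V_{ii}\partial_t^2\}.
\]
Orthant probabilities are invariant under $(\mu,V)\mapsto(a\mu,a^2V)$. Differentiating at $a=1$ gives
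\[
\{(X_i^T\beta_0+t)\partial_t+V_{ii}\partial_t^2+(X_j^T\beta_0+t')\partial_{t'}+V_{jj}\partial_{t'}^2\}\pi_{ij}=-2V_{ij}\partial_t\partial_{t'}\pi_{ij}.
\]
Consider the matrix $E=u_\lambda\dot V-2\varsigma V-2(\E x_2)I$. For $i\neq j$, $u^T\bd_{ij}$ equals $E_{ij}\partial_t\partial_{t'}\pi_{ij}$ up to the errors just described, and $\partial_t\partial_{t'}\pi_{ij}\ge c$. On the diagonal, $E_{ii}=2V_{ii}\E(\varsigma_i-\varsigma)$. Hence $n^{-1}\sum_{i,j}m_{ij}E_{ij}^2\le Cu^TAu+o(1)$. Since $|E_{ij}|\le Cm_{ij}$, condition \eqref{rank} and the Cauchy--Schwarz inequality give
\[
c(u_\lambda^2+\varsigma^2)\le n^{-1}\|E\|_F^2\le Cn^{-1}\sum_{i,j}m_{ij}|E_{ij}|\le C(u^TAu)^{1/2}+o(1).
\]
If $u^TAu$ tended to zero along a sequence, then so would $u_\lambda$, $\varsigma$ and $u_\beta$. This contradicts $|u|=1$, so $A\succeq cI$.

By Step 1 and Lemma \ref{conc}, $M(\theta_0,g_0)=O_p(n^{-1/2})$. The argument of \eqref{newton}, with \eqref{oracle}, gives
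\[
\check\theta-\theta_0=A^{-1}M(\theta_0,g_0)+o_p(n^{-1/2}).
\]

\emph{Step 4: normality.} By \eqref{quad}, $nM(\theta_0,g_0)=F-\E F+O_p(1)$ with $F=\sum_iF_i+\sum_{i\ne j}m_{ij}F_{ij}$. Here $F_i$ and $F_{ij}$ are bounded functions of the observations at the indicated sites. Put $\Omega_n=n^{-1}A^{-1}\Var(F)A^{-1}$. Lemma \ref{conc} gives $\Omega_n\preceq CI$. Keeping the function $F$ fixed and differentiating its mean in the true $\theta$ gives $nA$, by the calculation that produced $A$. The Cram\'er--Rao inequality and Lemma \ref{info}(a) then give $\Omega_n\succeq cI$.

Replace $F$ by a linear combination of its coordinates, and drop the pairs lying in different blocks. By Lemma \ref{conc}, the dropped part has variance at most $C\sum_i(\sum_{j\notin B(i)}m_{ij})^2=o(n)$. Given the vector $\xi$ of \eqref{split}, what remains is a sum of independent block terms of size $O(L^N)$. Put $H(\xi)=\E(F|\xi)$ and $v(\xi)=n^{-1}\Var(F|\xi)$. By Lyapunov's argument, the conditional characteristic function of $n^{-1/2}(F-H)$ at $x$ is $e^{-x^2v(\xi)/2}+o(1)$, uniformly in $\xi$. Smoothing by $\sigma\varepsilon'$ gives
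\[
|\nabla v|\le CL^Cn^{-1/2},\qquad|\partial_iH|\le C,\qquad|\partial_i\partial_jH|\le Cm_{ij}.
\]
So $v(\xi)-\E v=o_p(1)$ by Gaussian concentration.

For $\xi\sim\mathcal N(0,K)$, Chatterjee's inequality \cite[Theorem 2.2]{Cha} bounds the total variation distance between $H(\xi)$ and the normal law with the same mean and variance by $2\sqrt5\,\|K\|^{3/2}\sup|\nabla H|\,\sup\|\nabla^2H\|/\Var H$. Here the bound is $O(\sqrt n/\Var H)$. Along any subsequence on which $n^{-1}\Var H$ converges, $n^{-1/2}(H-\E H)$ therefore has a normal limit, possibly degenerate. Multiplying the two characteristic functions shows that $n^{-1/2}(F-\E F)$ is asymptotically normal with variance $n^{-1}\Var F$. $\square$

\end{document}
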